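# ADAPTIVE FORCING TERMS CAN LOSE SUPERLINEAR CONVERGENCE AT DEGENERATE SOLUTIONS OF NCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether adaptive forcing terms make inexact Newton methods superlinearly convergent on the Fischer-Burmeister equation of a nonlinear complementarity problem whose Jacobian at the solution is a $P$-matrix. For the Jacobian smoothing method with the An-Mo-Liu rule or the first Eisenstat-Walker rule, under conditions on the parameters that hold for the usual values, all convergent runs are superlinear if and only if the solution is strictly complementary. The failure also occurs with a standard linear solver. For the An-Mo-Liu rule and both Eisenstat-Walker rules there are $3\times3$ symmetric positive definite linear problems on which unpreconditioned Newton-GMRES converges only linearly from an open set of starting points, with a rate as close to one as we wish. These results disprove a superlinear convergence theorem of Rapajić. Corrected versions of the first two rules make every convergent run superlinear without strict complementarity.

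*AMS Mathematics Subject Classification (2000):* 65H10; 90C33

*Key words and phrases:* Nonlinear complementarity problems, inexact Newton method, forcing terms, degenerate solution, GMRES

## 1. Introduction

Nonlinear complementarity problems (NCP) are commonly solved by applying a Newton-type method to an equivalent semismooth equation $\Phi(x)=0$. For large problems the linear systems are solved iteratively, up to a relative residual $t_k$ called the forcing term.

For smooth equations with a nonsingular Jacobian, the convergence is superlinear when $t_k\to0$ (Dembo et al. [6]). In practice $t_k$ is often computed from the outcome of the previous step. The two rules of Eisenstat, Walker [7] and the rule of An et al. [1] are of this kind. They relax the tolerance after a disappointing step and tighten it after a successful one. Near a regular zero of a smooth function they drive $t_k$ to zero by themselves.

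For semismooth equations, Martínez, Qi [14] and Facchinei, Kanzow [8] proved local convergence for sufficiently small forcing terms, and superlinear convergence when $t_k\to0$. Newton-Krylov versions are studied in Chen, Qi [2] and, recently, in Chen, Chen [3], where $t_k\to0$ is again a hypothesis. Krejić, Rapajić [13] obtained corresponding results for an inexact version of the Jacobian smoothing methods of [4, 12]. The only statement known to us in which a rule based on model agreement is said to produce $t_k\to0$ for a nonsmooth equation is Theorem 3.3 of Rapajić [16]. It asserts that the method of [13] with the rule of [1] is q-superlinearly convergent for uniform $P$-functions, whether or not the solution is degenerate.

In this paper we ask whether such rules can recognize that the iterates are near a degenerate solution. In general they cannot. A step that crosses a kink of $\Phi$ can turn a small linear residual into a large nonlinear one, which is the familiar reason for the smallness assumption in [8, 14]. We show that this effect can sustain itself. The rule attributes the poor step to nonlinearity and relaxes the tolerance, and the relaxed tolerance permits the next crossing. Assuming that the Jacobian of the NCP function at the solution is a $P$-matrix, we prove the following.

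- With the rule of [1] or the first rule of [7], and under mild conditions on the parameters, the Jacobian smoothing method has linearly convergent runs at *every* degenerate solution. At a nondegenerate solution all convergent runs are superlinear (Theorem 3.1). The slow runs use specially chosen steps within the tolerance.
- The failure is also produced by GMRES, unpreconditioned and started from zero. For each of the three rules, with any parameters, there is a $3\times3$ linear problem with a symmetric positive definite $M$-matrix on which Newton-GMRES converges linearly, arbitrarily slowly, from an open set of starting points (Theorem 4.1). The algorithm of [16], with the parameters tested there, can have any rate between $0.9$ and $0.99998$, up to an arbitrarily small error (Theorem 4.2).
- If agreement is measured against a model that linearizes only the NCP function, the rule of [1] and the first rule of [7] make every convergent run superlinear (Theorem 3.2).

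Linear convergence at degenerate solutions is known for smooth reformulations of NCP, whose Jacobians are singular there (see Oberlin, Wright [15]). The present phenomenon is different: all generalized Jacobians are nonsingular, and the exact method is superlinear.

Section 2 collects notation and auxiliary facts. The algorithm and its convergence rate are treated in Section 3, and GMRES in Section 4.

## 2. Preliminaries

Let $F:R^n\to R^n$ be continuously differentiable. The NCP asks for $x$ with
$$x\ge0,\quad F(x)\ge0,\quad x^\top F(x)=0 .$$
Norms are Euclidean. Put $z^i(x)=(x_i,F_i(x))$ and
$$\phi_\mu(z)=\sqrt{\|z\|^2+2\mu}-z_1-z_2,\qquad z\in R^2,\ \mu\ge0 .$$
Let $\Phi_\mu(x)$ have the components $\phi_\mu(z^i(x))$, and let $\Psi_\mu=\frac12\|\Phi_\mu\|^2$. We write $\phi=\phi_0$ and $\Phi=\Phi_0$. The NCP is equivalent to $\Phi(x)=0$ (Fischer [9]), and $\Phi_\mu$ is the smoothing of Kanzow [11].

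Denote by $\mathcal V(x)$ the set of matrices with rows
$$(u_i-1)e_i^\top+(v_i-1)F_i'(x),\qquad u_i^2+v_i^2\le1. \tag{2.1}$$
The Jacobian $\Phi_\mu'(x)$ is the element with
$$(u_i,v_i)=z^i(x)\big/\sqrt{\|z^i(x)\|^2+2\mu}. \tag{2.2}$$
This holds also for $\mu=0$ if no $z^i(x)$ vanishes. The C-subdifferential $\partial_C\Phi(x)$, whose elements have the generalized gradients of the $\Phi_i$ as rows, is contained in $\mathcal V(x)$.

**Definition 2.1.** *An index $i$ is degenerate at a solution $x^*$ if $z^i(x^*)=0$. The solution is degenerate if it has such an index. Otherwise it is nondegenerate, or strictly complementary.*

A matrix $M$ is a $P$-matrix if its principal minors are positive. Equivalently, every $d\ne0$ has an index with $d_i(Md)_i>0$ (see [5]). Our assumption is

**(A)** $x^*$ solves the NCP and $F'(x^*)$ is a $P$-matrix.

It holds at the solution whenever $F$ is a uniform $P$-function, and in particular when $F$ is strongly monotone.

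**Lemma 2.1.** [12] *Let $x^*$ solve the NCP.*

*(a) $\|\Phi(x)-\Phi_\mu(x)\|\le\sqrt{2n\mu}$ for all $x$ and $\mu\geq0$.*

*(b) $\|\Phi(x)-V(x-x^*)\|=o(\|x-x^*\|)$ for $V\in\partial_C\Phi(x)$ as $x\to x^*$. If $F'$ is locally Lipschitz, the right side can be replaced by $O(\|x-x^*\|^2)$.*

*(c) For every $x$ that is not a solution and every $\delta>0$ there is a threshold $\bar\mu(x,\delta)>0$ such that $dist(\Phi_\mu'(x),\partial_C\Phi(x))\le\delta$ for $0<\mu\le\bar\mu(x,\delta)$.*

**Lemma 2.2.** *Under (A) there is $C$ such that, for $x$ near $x^*$, every $V\in\mathcal V(x)$ is nonsingular with $\|V^{-1}\|\le C$, and*
$$C^{-1}\|x-x^*\|\le\|\Phi(x)\|\le C\|x-x^*\|.$$

*Proof.* The two coefficients in (2.1) are nonpositive and not both zero. If $Vd=0$ with $V\in\mathcal V(x^*)$, then $d_i(F'(x^*)d)_i\le0$ for all $i$, so $d=0$. Compactness gives the uniform bound. The last inequalities follow from Lemma 2.1(b). □

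**Lemma 2.3.** *Let (A) hold, let $x^*$ be degenerate and $M=F'(x^*)$. There is $d\in R^n$ such that $d_i=0$ if $F_i(x^*)>0$, $(Md)_i=0$ if $x_i^*>0$, and $d_i>0$, $(Md)_i>0$ for every degenerate $i$.*

*Proof.* Let $I$ be the set of degenerate indices and $J=\{i:x_i^*>0\}$. The Schur complement $S=M_{II}-M_{IJ}M_{JJ}^{-1}M_{JI}$ is a $P$-matrix, since its principal minors are quotients of principal minors of $M$. Every $P$-matrix maps some positive vector to a positive vector [5]. Choose $d_I>0$ with $Sd_I>0$, put $d_J=-M_{JJ}^{-1}M_{JI}d_I$, and set the other components to zero. □

## 3. The algorithm and convergence results

We recall the method of [13, 16], with stopping tolerance zero.

**Algorithm JSIN**

**S0:** The data are $x^0$, $\sigma,\alpha,\bar\xi\in(0,1)$, $\theta\in[0,1)$, $\gamma>0$, $0<\tau_{\min}<\tau_{\max}<1$ and $t$, where
$$\bar\sigma:=\sigma(1-\theta),\qquad 0<t<\frac{1-\alpha}{1+\alpha}-\bar\sigma(1+\alpha).$$
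The forcing terms satisfy $0\le t_k\le t$, and $\eta_k\ge0$. Put $\beta_0=\|\Phi(x^0)\|$, $\mu_0=\alpha^2\beta_0^2/(8n)$ and $k=0$.

**S1:** Stop if $\Phi(x^k)=0$.

**S2:** Find $s^k$ such that $\bar r^k=\Phi(x^k)+\Phi'_{\mu_k}(x^k)s^k$ satisfies $\|\bar r^k\|\le t_k\|\Phi(x^k)\|$.

**S3:** Starting from $\alpha_k=1$, multiply $\alpha_k$ by factors from $[\tau_{\min},\tau_{\max}]$ until
$$\Psi_{\mu_k}(x^k+\alpha_ks^k)\le(1-\alpha_k\bar\sigma)^2\Psi_{\mu_k}(x^k)+\eta_k .$$
Put $x^{k+1}=x^k+\alpha_ks^k$.

**S4:** If
$$\|\Phi(x^{k+1})\|\le\max\{\bar\xi\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\mu_k}(x^{k+1})\|\}, \tag{3.1}$$
put $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and take any
$$0<\mu_{k+1}\le\min\Big\{\frac{\alpha^2\beta_{k+1}^2}{8n},\ \frac{\mu_k}4,\ \frac{\mu_k^2}{\|\Phi_{\mu_k}(x^{k+1})\|^2},\ \bar\mu(x^{k+1},\gamma\beta_{k+1})\Big\}.$$
Otherwise put $\beta_{k+1}=\beta_k$ and $\mu_{k+1}=\mu_k$.

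**S5:** Increase $k$ by one and go to S1.

A *run* is an infinite sequence generated by the algorithm. Our results hold for every choice of $\eta_k\ge0$, including the one in [16, Theorem 3.3]. We write
$$\Delta_k=\|x^k-x^*\|,\qquad \rho_k=\frac{\|\bar r^k\|}{\|\Phi(x^k)\|},\qquad q_k=\frac{\|\Phi(x^k+s^k)\|}{\|\Phi(x^k)\|}.$$
The ratio of actual to predicted reduction is then
$$r_k=\frac{1-q_k}{1-\rho_k}=1-\frac{q_k-\rho_k}{1-\rho_k}.$$

Given $0<t_0\le t$, the rule of An et al. [1] is
$$t_{k+1}=\begin{cases}1-2p_1,& r_k<p_1,\\ t_k,&p_1\le r_k<p_2,\\ 0.8\,t_k,&p_2\le r_k<p_3,\\ 0.5\,t_k,&p_3\le r_k,\end{cases} \tag{AML}$$
where $0<p_1<p_2<p_3<1$ and $0<1-2p_1\le t$. The rules of Eisenstat, Walker [7] are
$$t_{k+1}=\min\{t,\ |q_k-\rho_k|\}, \tag{EW1}$$
$$t_{k+1}=\min\{t,\ \bar\gamma\, q_k^{\bar\alpha}\},\qquad \bar\gamma\in(0,1],\ \bar\alpha\in(1,2]. \tag{EW2}$$

Let $K$ consist of $0$ and of all $k+1$ for which (3.1) holds. By construction,
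$$\beta_k=\|\Phi(x^k)\|,\qquad \sqrt{2n\mu_k}\le\alpha\beta_k/2\qquad(k\in K), \tag{3.2}$$
$$dist(\Phi'_{\mu_k}(x^k),\partial_C\Phi(x^k))\le\gamma\beta_k\qquad(k\in K,\ k\ge1), \tag{3.3}$$
$$\|\Phi(x^k)\|\ge\bar\xi\beta_k\qquad(k\ge0). \tag{3.4}$$
If a run converges to a solution, (3.4) shows that $K$ is infinite. Hence $\mu_k\to0$.

**Lemma 3.1.** *Put $\chi_k=\sqrt{2n\mu_k}/\|\Phi(x^k)\|$. If $q_k+\chi_k\le(1-\bar\sigma)(1-\chi_k)$, then $\alpha_k=1$. Moreover, there is $\hat q>0$, depending only on the parameters, such that $k\in K$ and $q_k\le\hat q$ imply $\alpha_k=1$ and $k+1\in K$.*

*Proof.* By Lemma 2.1(a), the first condition gives $\|\Phi_{\mu_k}(x^k+s^k)\|\le(1-\bar\sigma)\|\Phi_{\mu_k}(x^k)\|$. For $k\in K$ we have $\chi_k\le\alpha/2$, so we may take
$$\hat q=\min\{\bar\xi,\ (1-\bar\sigma)(1-\alpha/2)-\alpha/2\}.$$
This number is positive, since S0 implies $1-\bar\sigma>\alpha$. □

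The next lemma shows that smoothing becomes negligible along the runs that we shall construct.

**Lemma 3.2.** *Let (A) hold and let $i$ be a degenerate index. Let $X$ be a set of points $x\ne x^*$ such that, for some $c>0$,*
$$|x_i+F_i(x)\,\partial_iF_i(x)|\ge c\|x-x^*\|,\qquad x\in X. \tag{3.5}$$
*For every $\nu>0$ there is a neighborhood $U$ of $x^*$ with the following property: if $1\in K$ and $x^1,\dots,x^k\in X\cap U$, then $\mu_k\le\nu\|\Phi(x^k)\|^2$.*

*Proof.* Let $j\ge1$ be the largest element of $K$ not exceeding $k$, and put $\zeta=\|z^i(x^j)\|$. Then $0<\zeta\le C_1\Delta_j\le C_2\beta_j$, with constants independent of $j$. All elements of $\partial_C\Phi(x^j)$ have the same $i$th row. Comparing the $(i,i)$ entries in (3.3) gives
$$\Big(\frac1\zeta-\frac1{\sqrt{\zeta^2+2\mu_j}}\Big)c\,\Delta_j\le\gamma\beta_j .$$
Therefore $1-(1+2\mu_j/\zeta^2)^{-1/2}\le\gamma C_1\beta_j/c$. For small $U$ this forces $\mu_j\le\nu\bar\xi^2\beta_j^2$. Since $\mu_k=\mu_j$ and $\beta_k=\beta_j$, the claim follows from (3.4). □

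The following fact is essentially contained in [13].

**Lemma 3.3.** *Let (A) hold. If a run converges to $x^*$ and $t_k\to0$, then $\alpha_k=1$ for large $k$ and the convergence is q-superlinear. If $F'$ is locally Lipschitz, then $\Delta_{k+1}=O((t_k+\Delta_k)\Delta_k)$.*

*Proof.* For $k\in K$, $k\geq1$, let $V_k\in\partial_C\Phi(x^k)$ be nearest to $J_k=\Phi'_{\mu_k}(x^k)$. Then
$$J_k(x^k+s^k-x^*)=(J_k-V_k)(x^k-x^*)+\big(V_k(x^k-x^*)-\Phi(x^k)\big)+\bar r^k .$$
By (3.3) and Lemmas 2.1 and 2.2, $\|x^k+s^k-x^*\|=o(\Delta_k)$ along $K$. In the Lipschitz case the bound is $O((t_k+\Delta_k)\Delta_k)$. Thus $q_k\to0$ along $K$. By Lemma 3.1, all large $k$ belong to $K$ and have $\alpha_k=1$. □

We can now decide when the rules (AML) and (EW1) guarantee superlinear convergence.

**Theorem 3.1.** *Let (A) hold, and let Algorithm JSIN use (AML) or (EW1).*

*(a) If $x^*$ is nondegenerate, every run that converges to $x^*$ does so q-superlinearly.*

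*(b) Let $x^*$ be degenerate. For (AML) assume*
$$\min\{t_0,1-2p_1\}>6-4\sqrt2\approx0.343,\qquad\bar\sigma<0.8\,p_1,$$
*and for (EW1) assume $t_0>\alpha/2$. Then there is $c\in(0,\frac12)$ such that every neighborhood of $x^*$ contains a run with unit steps and*
$$c\,\Delta_k\le\Delta_{k+1}\le2c\,\Delta_k,\qquad k\ge1 .$$
*This holds however $\mu_k$ is chosen in S4.*

The experiments in [16] use $\alpha=0.1$, $p_1=0.1$ and $\bar\sigma=2\cdot10^{-5}$. With these values, (b) applies to both rules for every admissible $t_0\ge0.35$.

*Proof.* (a) Here $\Phi$ is continuously differentiable near $x^*$, and $\Phi'_{\mu_k}(x^k)\to\Phi'(x^*)$. Lemma 2.2 gives $\|s^k\|=O(\|\Phi(x^k)\|)$. Hence $\Phi(x^k+s^k)=\bar r^k+o(\|\Phi(x^k)\|)$. It follows that $q_k-\rho_k\to0$ and, since $\rho_k\le t<1$, that $r_k\to1$. Both rules give $t_k\to0$, and Lemma 3.3 applies.

(b) Take $d$ from Lemma 2.3. All iterates will lie on the line $x(h)=x^*+hd$.

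*Steps along the line.* For degenerate $i$ put
$$\zeta_i=\sqrt{d_i^2+(Md)_i^2},\qquad f_i^\pm=d_i+(Md)_i\mp\zeta_i ,$$
and put $f_i^\pm=0$ for the other indices. For degenerate $i$ we have $\zeta_i<d_i+(Md)_i\le\sqrt2\,\zeta_i$. Therefore $f_i^+>0$ and
$$\kappa:=\frac{\|f^-\|}{\|f^+\|}\ge\frac{\sqrt2+1}{\sqrt2-1}=3+2\sqrt2 .$$

For degenerate $i$, $z^i(x(h))=h\,(d_i,(Md)_i)+o(h)$. For any other $i$, the function $\Phi_i$ is smooth near $x^*$, and its derivative at $x^*$ along $d$ vanishes. So (2.1) and (2.2) give
$$\Phi(x(h))/h\to-f^\pm,\qquad \Phi'_\mu(x(h))\,d\to-f^\pm\qquad\text{as }h\to0\pm,\ \ \mu/h^2\to0 .$$
Fix $b>0$. The step from $x(h)$ to $x(-bh)$ has the linear residual $bhf^\pm+o(h)$. Hence its ratios satisfy
$$(\rho,q)\to(b,\kappa b)\ \text{ if }h>0,\qquad(\rho,q)\to(b,b/\kappa)\ \text{ if }h<0. \tag{3.6}$$
Since $M_{ii}>0$, the points $x(h)$ with small $h\neq0$ also satisfy (3.5).

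*The first step.* This step needs separate treatment because $\mu_0$ is not negligible. Note that $t_0>\alpha/2$ holds for (AML) as well, since $t_0>1/3$ and S0 force $\alpha<1/2$.

Let $x^0=x(h_0)$ and $x^1=x(h_1)$, where $h_0>0$ and $h_1=c_0h_0$ with a small constant $c_0>0$. As $h_0\to0$ we have $\mu_0/h_0^2\to m:=\alpha^2\|f^+\|^2/(8n)$. The vector $\Phi(x^0)/h_0-\Phi'_{\mu_0}(x^0)d$ tends to a vector with the entries
$$\zeta_i-\frac{\zeta_i^2}{\sqrt{\zeta_i^2+2m}}\in(0,\sqrt{2m})$$
at the degenerate indices and zero elsewhere. Its norm is $\rho_*\|f^+\|$ with $0<\rho_*<\alpha/2$. Thus
$$\rho_0=\rho_*+O(c_0)+o(1),\qquad q_0=c_0+o(1).$$
Fix $c_0$ so small that, for all small $h_0$,
$$\rho_0<t_0,\qquad q_0<\hat q,\qquad\rho_0-q_0>\rho_*/2 .$$
Then the step is admissible in S2, $\alpha_0=1$ and $1\in K$.

*The cycle.* Put $h_{k+1}=-c\,h_k$ for odd $k$ and $h_{k+1}=-c'h_k$ for even $k\ge2$. The constants are chosen as follows.

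- For (AML), $c=c'=(1-0.8p_1)/\kappa$.
- For (EW1), $c'=2c$, where $c>0$ is so small that $c<\rho_*/2$, $2c<t$ and $\kappa c<1-\bar\sigma$.

We show by induction that $x^k=x(h_k)$ is a run if $h_0$ is small. By Lemma 3.2, $\mu_k/h_k^2$ is as small as we wish, uniformly in $k\ge1$. By (3.6), the pair $(\rho_k,q_k)$ is therefore uniformly as close as we wish to $(c,\kappa c)$ for odd $k$, and to $(c',c'/\kappa)$ for even $k$. Since $c'/\kappa<\kappa c<1-\bar\sigma$, Lemma 3.1 gives $\alpha_k=1$. It remains to check that $\rho_k\le t_k$.

For (AML), let $T=\min\{t_0,1-2p_1\}$. Then $c<1/\kappa\le3-2\sqrt2<T/2$ and $t_1\ge T/2$. At an odd step, $r_k$ is close to $0.8p_1/(1-c)$. This is less than $p_1$ because $c<0.2$, so $t_{k+1}=1-2p_1\ge T$. The following even step leaves $t_{k+2}\ge T/2$. Hence $t_k\ge T/2>\rho_k$ for all $k\geq 1$.

For (EW1), $t_1\ge\rho_*/2>c$. After an odd step, $t_{k+1}$ is close to $\min\{t,(\kappa-1)c\}>2c$. After an even step it is close to $\min\{t,2c(1-1/\kappa)\}>c$. Again $t_k>\rho_k$.

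Finally, $\Delta_{k+1}/\Delta_k\in\{c,c'\}$ for $k\ge1$. □

**Remark 3.1.** Part (b) contradicts [16, Theorem 3.3] at every degenerate solution, for the parameters it covers. The proof given there uses, as its formula (3.18), the estimate
$$\Phi(x^k+s^k)-\Phi(x^k)-V_ks^k=o(\|s^k\|),\qquad V_k\in\partial_C\Phi(x^k).$$
Lemma 2.1(b) gives such an estimate for the step $x^*-x^k$, but not for an arbitrary step. At the odd steps above the left side equals $c\,h_k(f^--f^+)+o(h_k)$, which has the order of $\|s^k\|$.

The difference $q_k-\rho_k$ has two sources: the nonlinearity of $F$ and the nonlinearity of $\phi$. Only the first has to disappear near $x^*$. To isolate it we linearize $F$ and keep $\phi$, in the spirit of Josephy's method [10]. Define
$$\Lambda^k_i=\phi\big(x_i^k+s_i^k,\ F_i(x^k)+F_i'(x^k)s^k\big),\qquad\hat\rho_k=\frac{\|\Lambda^k\|}{\|\Phi(x^k)\|}.$$
The *corrected* (AML) rule uses
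$$\hat r_k=1-\frac{q_k-\hat\rho_k}{1-\rho_k}$$
in place of $r_k$. The *corrected* (EW1) rule is $t_{k+1}=\min\{t,|q_k-\hat\rho_k|\}$. The additional cost is one product $F'(x^k)s^k$ and $O(n)$ operations. Both rules respect the bounds in S0, so the global convergence theory of [13] applies to them as before.

**Theorem 3.2.** *Let (A) hold, and let Algorithm JSIN use one of the corrected rules. Then every run that converges to $x^*$ does so q-superlinearly, whether or not $x^*$ is degenerate. If $F'$ is locally Lipschitz, the corrected (EW1) rule gives r-order at least $(1+\sqrt5)/2$.*

*Proof.* The function $\phi$ is Lipschitz with constant $2$ in its second argument. Hence
$$|q_k-\hat\rho_k|\le\frac{2\|F(x^k+s^k)-F(x^k)-F'(x^k)s^k\|}{\|\Phi(x^k)\|}.$$
By Lemma 2.2, $\|s^k\|=O(\|\Phi(x^k)\|)$, so the right side tends to zero. Thus $\hat r_k\to1$, both rules give $t_k\to0$, and Lemma 3.3 applies.

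In the Lipschitz case the right side is $O(\Delta_k)$. The corrected (EW1) rule then gives $t_k=O(\Delta_{k-1})$, and Lemma 3.3 yields $\Delta_{k+1}=O(\Delta_k\Delta_{k-1})$. This recursion implies the stated order. □

For affine $F$ we have $\hat r_k=1$, so the corrected (AML) rule becomes $t_k=2^{-k}t_0$. Up to the factor $t_0$, this is the choice that performed best in the experiments of [16].

## 4. Results with GMRES

The steps in Theorem 3.1(b) were chosen for the purpose. We now show that an ordinary linear solver produces the same effect. The results of this section are proved, and we report no experiments. Throughout, GMRES [17] is unpreconditioned, starts from zero, and stops at the first iterate that meets the forcing condition.

For $0<\lambda<1$, $0<a<(1-\lambda)/2$ and $L>0$, consider the problem
$$F(x)=M(x-x^*),\qquad x^*=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad M=L\begin{pmatrix}1&-\lambda&-2a\\-\lambda&1&-2a\\-2a&-2a&2\end{pmatrix}. \tag{4.1}$$
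The matrix $M$ is symmetric and strictly diagonally dominant, with positive diagonal and negative off-diagonal entries. It is therefore a positive definite $M$-matrix. So $F$ is strongly monotone, $x^*$ is the only solution, and the indices 1 and 2 are degenerate. The problem is invariant under the exchange of these two indices.

For large $L$, a GMRES step will remove the violation of one of the constraints $F_1\ge0$, $F_2\ge0$ and create a violation of the other, about $\lambda$ times as large. The linear model does not see the new violation. The third variable makes GMRES overshoot slightly, so that the repaired constraint becomes strictly satisfied and is invisible at the next step.

We use the coordinates
$$w(x)=-\big(2F_1(x),\,2F_2(x),\,F_3(x)\big)^\top=-2L\,B(x-x^*),\qquad B=\begin{pmatrix}1&-\lambda&-2a\\-\lambda&1&-2a\\-a&-a&1\end{pmatrix}.$$
Put $\ell=1/L$ and $G=-\frac\ell2\Phi_\mu'(x)$, and abbreviate $\Phi=\Phi(x)$. The first GMRES iterate for $\Phi'_\mu(x)s=-\Phi$ is $s=\frac{\ell}2\omega\Phi$, where
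$$\omega=\frac{\Phi^\top G\Phi}{\|G\Phi\|^2},\qquad\bar r=\Phi-\omega G\Phi,\qquad w(x+s)=w(x)-\omega B\Phi. \tag{4.2}$$
We denote the ratios of this step by $\rho$ and $q$.

Write $w(x)=h\bar w$ with $h>0$ and $\bar w_1\bar w_2\ne0$, and let $\mu=\nu\|\Phi\|^2$. Then
$$z^i(x)/h=-\tfrac12\big(\ell(B^{-1}\bar w)_i,\ \bar w_i\big)\quad(i=1,2),\qquad z^3(x)=(1,0)+O(h).$$
The function $\phi$ is positively homogeneous, and it is smooth near $(1,0)$ with $\nabla\phi(1,0)=(0,-1)$. Together with (2.1) and (2.2), this shows that $\Phi/h$ and $G$ extend to continuous functions of $(\bar w,\nu,\ell,h)$ for $\nu,\ell\ge0$ and small $h\ge0$. At $\ell=h=0$ their values are
$$g=(\bar w_1^+,\bar w_2^+,\bar w_3)^\top,\qquad G=diag(d_1,d_2,1)\,B,\qquad d_i=\frac12\Big(1+\frac{\bar w_i}{\sqrt{\bar w_i^2+8\nu\|g\|^2}}\Big), \tag{4.3}$$
where $\bar w_i^+=\max\{\bar w_i,0\}$.

By the *limit step* we mean (4.2) evaluated with (4.3). Wherever $Gg\ne0$, the quantities $\omega$, $\rho$, $q$ and $w(x+s)/h$ are continuous as well. Consequently, strict inequalities that hold for the limit step on a compact set of data $(\bar w,\nu)$ remain true for nearby data and all small $\ell$ and $h$.

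Define the rectangle
$$Q=\Big\{(y,\delta):\ \frac{1-\lambda}{4\lambda}\,a^2\le y\le a,\quad\frac{1+\lambda}{2\lambda}\,a\le\delta\le\frac2\lambda\,a\Big\}.$$

**Lemma 4.1.** *Let $0<\varepsilon<\min\{\lambda,1-\lambda\}$. For every sufficiently small $a>0$ there is $\varepsilon_0>0$ such that the following holds for all $L\ge1/\varepsilon_0$. Let $\Omega$ be the open set of points $x$ with*
$$w(x)=h(1,-y,\delta)^\top\ \text{ or }\ w(x)=h(-y,1,\delta)^\top,\qquad0<h<\varepsilon_0,\quad(y,\delta)\in int\,Q .$$
*If $x\in\Omega$ and $0\le\mu\le\varepsilon_0\|\Phi(x)\|^2$, then the first GMRES iterate $s$ satisfies*
$$x+s\in\Omega,\qquad\rho<\varepsilon,\qquad|q-\lambda|<\varepsilon,\qquad\Big|\frac{\|x+s-x^*\|}{\|x-x^*\|}-\lambda\Big|<\varepsilon .$$

*Proof.* By symmetry we may assume $\bar w=(1,-y,\delta)^\top$ with $(y,\delta)\in Q$. Consider the limit step with $\nu=0$. Then $d_1=1$, $d_2=0$, $g=(1,0,\delta)^\top$ and
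$$Bg=(1-2a\delta,\ -\lambda-2a\delta,\ \delta-a)^\top,\qquad Gg=(1-2a\delta,\ 0,\ \delta-a)^\top .$$
Put $N=(1-2a\delta)^2+(\delta-a)^2$ and $E=a(1-2\delta^2)/N$. Direct calculation gives
$$\omega=\frac{1-2a\delta+\delta(\delta-a)}N,\qquad g-\omega Gg=E\,\big(-(\delta-a),\ 0,\ 1-2a\delta\big)^\top ,$$
$$w':=\bar w-\omega Bg=\big(-E(\delta-a),\ \ \omega(\lambda+2a\delta)-y,\ \ E(1-2a\delta)\big)^\top .$$

Let $a\to0$ with $\lambda$ fixed. Uniformly on $Q$ we have $N=1+O(a^2)$, $\omega=1+O(a^2)$, $E=a(1+O(a^2))$ and $w_2'=\lambda+O(a)$. Hence $w'=w_2'\,(-y',1,\delta')^\top$ with
$$y'=\frac{a(\delta-a)}{\lambda}(1+O(a)),\qquad\delta'=\frac a\lambda(1+O(a)).$$
On $Q$,
$$\frac{1-\lambda}{2\lambda}\,a\le\delta-a\le\frac2\lambda\,a .$$
It follows that $(y',\delta')\in int\,Q$ and $0<w_2'<1$ for small $a$. Moreover, $\rho=O(a)$ and $q=\lambda+O(a)$.

The ratio of the errors is $\|B^{-1}w'\|/\|B^{-1}\bar w\|$. Here $\bar w=e_1+O(a)$ and $w'=\lambda e_2+O(a)$. The matrices $B$ and $B^{-1}$ stay bounded as $a\to0$, and $\|B^{-1}e_1\|=\|B^{-1}e_2\|$ by symmetry. So this ratio is also $\lambda+O(a)$.

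Fix $a$ so small that all the required inequalities hold strictly on $Q$. The set $Q$ is compact and $y>0$ on it. Therefore the inequalities persist for $\nu,\ell,h\le\varepsilon_0$ with some $\varepsilon_0>0$. □

We first consider the semismooth Newton-GMRES method. It sets $x^{k+1}=x^k+s^k$, where $s^k$ is computed as in S2 with $\mu_k=0$. The cap $t$ may be any number in $(0,1)$.

**Theorem 4.1.** *Let the forcing terms be given by (EW1) or (EW2) and let $\lambda\in(0,1)$, or let them be given by (AML) and let $\lambda\in(1-p_1,1)$. The parameters of the rule and $t_0\in(0,t]$ are arbitrary. For every $\varepsilon>0$ there are a problem (4.1) and a nonempty open set $\Omega$, with $x^*$ in its closure, such that for every $x^0\in\Omega$ the Newton-GMRES iterates converge to $x^*$ and satisfy*
$$\rho_k<\varepsilon,\qquad|q_k-\lambda|<\varepsilon,\qquad|\Delta_{k+1}/\Delta_k-\lambda|<\varepsilon,\qquad k\ge0 .$$

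*Proof.* Decrease $\varepsilon$ so that $\varepsilon<\min\{\lambda,1-\lambda,t_0\}$ and, according to the rule,

- for (EW1), $\lambda-2\varepsilon\ge\varepsilon$;
- for (EW2), $\bar\gamma(\lambda-\varepsilon)^{\bar\alpha}\ge\varepsilon$;
- for (AML), $(1-\lambda+\varepsilon)/(1-\varepsilon)<p_1$ and $1-2p_1\ge\varepsilon$.

Take $a$, $L$ and $\Omega$ from Lemma 4.1. Suppose that $x^k\in\Omega$ and $\varepsilon\le t_k<1$. GMRES rejects the zero vector and accepts its first iterate. So $x^{k+1}\in\Omega$, and the three inequalities hold at step $k$. By the choice of $\varepsilon$, the rule returns $t_{k+1}\ge\varepsilon$. The theorem follows by induction, since $\lambda+\varepsilon<1$. □

The proof uses the rule only through the bound $t_k\ge\varepsilon$. It therefore covers the safeguards of [7] that prevent $t_k$ from decreasing too fast. More generally, it covers every rule that keeps $t_k$ above a fixed positive level as long as the residual decreases only by a factor close to $\lambda$.

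The next theorem treats the complete algorithm of [16], with its smoothing and line search.

**Theorem 4.2.** *Let Algorithm JSIN use (AML) and GMRES, with any admissible parameters such that $\bar\sigma<p_1$. Let $\lambda\in(1-p_1,1-\bar\sigma)$ and $\varepsilon>0$. There are a problem (4.1) and a nonempty open set $\Omega_0$, with $x^*$ in its closure, such that the following holds. For every $x^0\in\Omega_0$ and every admissible choice of $\mu_k$ and $\eta_k$, the algorithm takes unit steps, converges to $x^*$, and satisfies*
$$|\Delta_{k+1}/\Delta_k-\lambda|<\varepsilon\quad(k\ge1),\qquad t_k=1-2p_1\quad(k\ge2).$$

*Proof.* Decrease $\varepsilon$ so that the (AML) conditions in the previous proof hold, $\varepsilon<t_0/2$ and $\lambda+\varepsilon<1-\bar\sigma$.

The first step uses $\nu=\mu_0/\|\Phi(x^0)\|^2=\alpha^2/24$, which Lemma 4.1 does not cover. We choose $x^0$ so that this step leads into $\Omega$. Let
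$$\bar w=\big(-2a(1-\lambda),\ -2a-\lambda a^2,\ 1\big)^\top .$$
In the limit step, $g=e_3$ and $Bg=(-2a,-2a,1)^\top$. By (4.3), $d_1$ and $d_2$ equal $\frac12+O(a)$, where the constants now depend also on $\alpha$. Hence
$$\omega=\frac1{1+4a^2(d_1^2+d_2^2)}=1-2a^2+O(a^3),\qquad\rho=\sqrt{1-\omega}=O(a),$$
$$\bar w-\omega Bg=\big(2\lambda a,\ -\lambda a^2,\ 2a^2\big)^\top+O(a^3).$$
This vector is a positive multiple of $(1,-y,\delta)^\top$ with $y=a/2+O(a^2)$ and $\delta=a/\lambda+O(a^2)$. Also $q=O(a)$. Fix $a$ so small that Lemma 4.1 applies and
$$(y,\delta)\in int\,Q,\qquad\rho<t_0,\qquad q<\hat q .$$
These relations persist for all $\bar w$ in an open neighborhood $W$ of the chosen vector and all small $\ell$ and $h$.

On $\Omega$ we have $|F_1(x)|\ge\frac{1-\lambda}{8\lambda}a^2h$ and $\|x-x^*\|=O(\ell h)$. Thus, for large $L$, the set $X=\Omega$ satisfies (3.5) with $i=1$. Fix $L$ large enough for this, for the first step and for Lemma 4.1. Put
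$$\Omega_0=\{x:\ w(x)=h\bar w,\ \bar w\in W,\ 0<h<h_0\},$$
where $h_0$ is small. For $x^0\in\Omega_0$, GMRES accepts its first iterate. Lemma 3.1 gives $\alpha_0=1$ and $1\in K$. Moreover, $x^1\in\Omega$, $\Delta_1=O(h_0)$ and $t_1\ge\min\{t_0/2,1-2p_1\}\ge\varepsilon$.

Choose $\nu_1\in(0,\varepsilon_0]$ so small that
$$\lambda+\varepsilon+\sqrt{6\nu_1}\le(1-\bar\sigma)(1-\sqrt{6\nu_1}).$$
Let $U$ be a ball about $x^*$ given by Lemma 3.2 for $\nu_1$, and decrease $h_0$ so that $x^1\in U$.

Suppose that $x^1,\dots,x^k\in\Omega\cap U$ and $t_k\ge\varepsilon$. Then $\mu_k\le\nu_1\|\Phi(x^k)\|^2$. So $s^k$ is the first GMRES iterate, and it has the properties listed in Lemma 4.1. By Lemma 3.1, $\alpha_k=1$. Hence $x^{k+1}\in\Omega\cap U$. Finally,
$$r_k\le\frac{1-\lambda+\varepsilon}{1-\varepsilon}<p_1 ,$$
so $t_{k+1}=1-2p_1\ge\varepsilon$. This completes the induction. □

For the parameters tested in [16], Theorem 4.2 allows every $\lambda\in(0.9,\,0.99998)$. The problem (4.1) satisfies all the hypotheses of [16, Theorem 3.3]. The sequence $\eta_k$ prescribed there is summable along these runs, because $\|\Phi(x^k)\|$ decreases geometrically and $\mu_k=O(\|\Phi(x^k)\|^2)$.

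**Remark 4.1.** Theorem 4.1 holds also for the reformulation $\Phi_i(x)=-\min\{x_i,F_i(x)\}$. Replace $2a$ by $a$ in $M$ and $B$, take $M_{33}=L$, and put $w=-F$ and $G=-\ell\,\Phi'(x)$. The limit step is then the one in Lemma 4.1, with $2a\delta$ replaced by $a\delta$ and $2\delta^2$ by $\delta^2$. All the estimates are unchanged.

**Remark 4.2.** Strict complementarity with a small margin does not prevent a long slow phase. Add a constant $\vartheta>0$ to $F_1$ and $F_2$ in (4.1). Then $x^*$ becomes a nondegenerate solution. The inequalities in Lemma 4.1 are strict, and the first GMRES iterate depends continuously on the data. Hence, for each $x^0\in\Omega$ and each $m$, the estimates of Theorem 4.1 hold for the first $m$ steps when $\vartheta$ is small enough.
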